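# On the Lifetime of the Alignment Between Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with self-supervised contrastive learning (CL) and with its negatives-only supervised variant (NSCL) learn similar representations, although their weights drift far apart. Existing guarantees on their representations concern a surrogate of the training dynamics and deteriorate exponentially with time. *What happens to the two networks under SGD itself, over a long run?*

We answer this for smooth networks of any depth, on inputs with a low-dimensional semantic part and a high-dimensional Gaussian nuisance part. We assume that the summary statistics of the CL run settle at a stable equilibrium. One explicit eigenvalue $\lambda$ then decides the outcome. If $\lambda<0$, the runs stay aligned with error $O(1/C)$, where $C$ is the number of classes. If $\lambda>0$ and no hidden direction is dead, the weights separate at time $\lambda^{-1}\log C+O(1)$. The centered kernel alignment (CKA) then falls to an explicit plateau and stays there. The constants do not depend on training time or on the labeling.

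Any unbroken symmetry of the hidden layer forces $\lambda>0$. For linear encoders at small step sizes we verify all hypotheses and find a critical temperature between the two phases. Below it, the weights can become nearly orthogonal while CKA stays near one throughout training.

## 1 Introduction

NSCL differs from CL only by removing same-class samples from the negatives. Luthra, Yang and Galanti [1] showed that the two losses differ by $O(1/C)$. Luthra, Mishra and Galanti [2] then trained both from the same initialization, with the same batches and augmentations. The weights moved in nearly orthogonal directions, yet CKA stayed high. CKA also improved with the class count and the temperature, and declined in long runs.

The theory in [2] gives upper bounds on the drift, both for the weights and for a surrogate that descends directly on the similarity matrix. Both bounds grow exponentially with the cumulative learning rate, and the bound relating the surrogate to SGD does not shrink with $C$. They therefore establish neither that the weights separate nor that the representations stay close in a long run.

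> ***Under mini-batch SGD on the weights, when do CL and NSCL separate, and how much of their alignment survives?***

Two effects compete. A contrastive mini-batch gradient does not vanish at a population optimum, so SGD keeps rewriting the weights. Shared batches correlate this noise across the runs. However, the noise each run receives depends on its own weights, so it can amplify a discrepancy. Label collisions supply such a discrepancy at rate $1/C$.

**Contributions.**

- **A dichotomy for SGD.** The runs either stay within $O(1/C)$ or separate at time $\lambda^{-1}\log C+O(1)$. In the second case we identify the limiting weight gap and the smallest CKA over the run (Thm. 1).
- **Symmetry forces separation.** If the equilibrium statistics are fixed by a nontrivial symmetry of the hidden layer, the runs separate, even though those statistics are stable (Thm. 2).
- **A critical temperature.** For linear encoders the runs stay together above an explicit $\tau_c$ and separate below it. With small steps and a large embedding dimension, the cosine between the weights tends to $\tau/\tau_c$ while CKA stays near one (Thm. 3).

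## 2 Related Work

The closest work is [2], which poses the question and introduces the coupling studied here. Its estimates follow the stability method of [3].

The reduction of high-dimensional online SGD to an ODE for overlaps goes back to Saad and Solla [4]. Ben Arous, Gheissari and Jagannath [5] give a general rigorous treatment, and Lem. 1(b) is an instance of that method. Meng and Wang [6] apply it to a single contrastive run. Signal-plus-nuisance data models appear in [7]. We follow two runs with different losses through an instability, on time scales that diverge with $C$.

Linear stability of SGD at a point left fixed by every batch is studied in [8, 9], and our operator $\mathcal L$ resembles the mean-square operator of [8]. Here both runs keep moving, and we also describe the nonlinear regime after separation. Kwok et al. [10] document experimentally that runs with identical batches are sensitive to tiny perturbations, although they do not observe exponential growth.

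Transitions between order and chaos driven by a convex overlap map are familiar from random networks [11, 12] and recursive tree processes [13]. Lem. 5 is a matrix version of that argument, modeled on the Galton–Watson extinction criterion. Lem. 4 is a Perron–Frobenius statement of the type in [14].

## 3 Problem Setup

**Data.** A sample has semantic variables $\mathbf s=(s,\tilde s)\in\mathbb R^r\times\mathbb R^r$, one for each view. Their law is fixed, has equal marginals and has all moments. The label $y$ is uniform on $[C]$ and may depend on $\mathbf s$ in any way. The two views are
$$(s,\ \xi)\qquad\text{and}\qquad\bigl(\tilde s,\ a\xi+\sqrt{1-a^2}\,\tilde\xi\bigr),$$
where $0\le a<1$ and $\xi,\tilde\xi\sim N(0,I_D)$ are independent of each other and of $(\mathbf s,y)$.

**Encoder.** The weights are $w=(\theta,W)\in\mathbb R^m\times\mathbb R^{D\times k}$. A view $(s,n)$ is embedded as
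$$z=f(\theta,s,W^\top n)\in\mathbb R^d .$$
The map $f$ is smooth. It and all its derivatives grow at most polynomially in the last two arguments, locally uniformly in $\theta$. This covers networks of any depth with standard smooth activations and output normalization $v/\sqrt{|v|^2+\epsilon}$. The matrix $W$ holds the first-layer nuisance weights, and $\theta$ holds all the others.

**Training.** Each step draws a fresh batch of $B\ge4$ samples, with embeddings $z_i,\tilde z_i$ of their two views. We use the decoupled loss [15], as do the experiments of [2], with negatives taken from the second view:
$$\ell=\frac1B\sum_{i=1}^B\Bigl[-\frac{\langle z_i,\tilde z_i\rangle}{\tau}+\log\sum_{j\in\mathcal N_i}e^{\langle z_i,\tilde z_j\rangle/\tau}\Bigr].$$
For CL, $\mathcal N_i=\{j:j\ne i\}$. For NSCL, $\mathcal N_i=\{j:y_j\neq y_i\}$, and an anchor with no negatives is dropped. Both runs use the update
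$$w\leftarrow w-\frac\eta D\nabla_w\bigl(\ell+R(\theta,W^\top W)\bigr),$$
where $R$ is a smooth regularizer such as weight decay. They share their initialization and batches. Time $t$ is the cumulative learning rate. Unprimed quantities belong to CL and primed ones to NSCL.

Put
$$P=W^\top W,\qquad x=(\theta,P),\qquad Q=W^\top W',\qquad X=(x,x',Q).$$
We assume that $x$ starts within $1/C$ of a fixed point $\bar x_0$. When $D\ge C^3$, this holds with high probability for fixed $\theta_0$ and independent $N(0,1/D)$ entries of $W_0$. Only $C$, $D$ and the labeling vary below.

**Alignment.** Let $G$ be a compact group, possibly trivial, of pairs $h=(O_\theta,O)$ of orthogonal matrices acting by $hw=(O_\theta\theta,WO^\top)$. Each $h$ must preserve $R$ and change the embedding only by a fixed orthogonal map. Examples are neuron permutations and output rotations. Define
$$\mathrm{Gap}=\min_{h\in G}\|w-hw'\|^2,\qquad \mathrm{CKA}=\frac{\|\mathrm{Cov}(z,z')\|_F^2}{\|\mathrm{Cov}\,z\|_F\,\|\mathrm{Cov}\,z'\|_F},$$
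where $z,z'$ embed the same fresh view. The second quantity is the population form of linear CKA [16]. Both are $G\times G$-invariant, locally Lipschitz functions of $X$ wherever they are defined.

## 4 Theory

### 4.1 Coupling Under Parameter-Space SGD

List the Gaussian vectors of a batch as $\xi_1,\dots,\xi_{2B}$, with $\xi_{B+i}=\tilde\xi_i$. The loss sees them only through $u_j=W^\top\xi_j$. For the CL loss, set
$$g_j=\nabla_{u_j}\ell,\qquad J_{jl}=\frac{\partial g_j}{\partial u_l},\qquad L(x)=\mathbb E\ell+R,\qquad M=2\nabla_PL .$$
For large $D$ the statistics of the CL run follow
$$\dot\theta=-\nabla_\theta L,\qquad \dot P=-MP-PM+\eta\sum_j\mathbb E\,g_jg_j^\top .\tag{1}$$

Call an equilibrium *stable modulo a group* if the eigenvalue zero of its Jacobian has algebraic multiplicity equal to the dimension of its orbit, and all other eigenvalues have negative real part.

**Assumption 1 (CL settles).** The solution $\bar x_t$ of (1) from $\bar x_0$ converges to an equilibrium $x_*=(\theta_*,P_*)$ that is stable modulo $G$.

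Statements about CKA also presuppose that $\mathrm{Cov}\,z\ne0$ along $\bar x_t$ and at $x_*$. Assumption 1 concerns one run and does not ask $W$ to converge. At small step sizes it is generic in the following sense.

**Proposition 1.** *Let $f$ be bounded, and let $R=\kappa\|w\|^2+\langle b,\theta\rangle+\langle A,P\rangle$ with $A$ symmetric and $\|A\|<\kappa$. For almost every $(b,A)$ and almost every $\bar x_0$, Assumption 1 holds with trivial $G$ for all sufficiently small $\eta$.*

**Assumption 2 (No dead directions).** $P_*\succ0$, and for every nonzero $e\in\mathbb R^k$ we have $\langle z_1,\partial_e\tilde z_2\rangle\ne0$ almost surely at $x_*$. Here $\partial_e$ differentiates the last argument of $f$.

**The exponent and the plateau.** With all quantities evaluated at $x_*$, define on $k\times k$ matrices
$$\mathcal LZ=-MZ-ZM+\eta\sum_{j,l}\mathbb E\bigl[J_{jl}ZJ_{jl}^\top\bigr].$$
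This operator is self-adjoint because $J_{lj}=J_{jl}^\top$. Let $\lambda$ be its largest eigenvalue.

Next consider two *CL* runs, both at $x_*$ and receiving the same batches. Their overlap follows
$$\dot Q=\mathcal V(Q):=-MQ-QM+\eta F(Q),\qquad F(Q)=\sum_j\mathbb E\bigl[g_j(u)\,g_j(u')^\top\bigr].\tag{2}$$
Here the pairs $(u_j,u_j')$ are independent centered Gaussians with marginal covariances $P_*$ and cross-covariance $Q$. The solution from $Q=0$ increases to a limit $Q_*$ (Lem. 5). Let $\mathrm{Gap}_*$ and $\mathrm{CKA}_*$ be the values of the two metrics at $(x_*,x_*,Q_*)$.

**Theorem 1 (Synchronization or separation).** *Suppose Assumption 1 holds, and fix $q\geq1$. There are $K,c>0$, independent of $C$, $D$ and the labeling, with the following property. If $C\ge K$ and $D\ge C^3$, then with probability at least $1-D^{-q}$ the statements below hold at all steps with $t\le D^q$.*

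*(i) If $\lambda<0$, then*
$$\mathrm{Gap}_t\le K/C,\qquad \mathrm{CKA}_t\ge1-K/C .$$
*Under Assumption 2, also $\mathrm{Gap}_t\ge c/C$ for $t\ge K$.*

*(ii) If $\lambda>0$ and Assumption 2 holds, put $T_C=\lambda^{-1}\log C$. Then*
$$\mathrm{Gap}_t+(1-\mathrm{CKA}_t)\le Ke^{-\lambda(T_C-t)}\qquad(t\le T_C),$$
$$|\mathrm{Gap}_t-\mathrm{Gap}_*|+|\mathrm{CKA}_t-\mathrm{CKA}_*|\le K\bigl(e^{-c(t-T_C)}+1/C\bigr)\qquad(t\ge T_C).$$
*Moreover, $\mathrm{CKA}_t\ge\mathrm{CKA}_*-o(1)$ uniformly in $t$ as $C\to\infty$. The limits satisfy*
$$\mathrm{Gap}_*=2\operatorname{tr}(P_*-Q_*)>0,\qquad \frac{\|\mathrm{Cov}\,\mathbb E[z\mid s]\|_F^2}{\|\mathrm{Cov}\,z\|_F^2}\le\mathrm{CKA}_*<1,$$
*where the covariances are taken at $x_*$.*

In the second phase, multiplying $C$ by a constant adds only a bounded amount of time. The surviving alignment equals that of two unsupervised runs started at $x_*$ with orthogonal nuisance weights. It is at least the share of the representation determined by the semantic variables.

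**Proof idea.** The statistics of the pair follow the ODE of two CL runs up to an $O(1/C)$ error (Lem. 1). Along the diagonal, the only possible instability is $\mathcal L$. If $\lambda>0$, label collisions feed a positive semidefinite term of order $1/C$ into $(W-W')^\top(W-W')$. Positivity prevents cancellation, so this term grows like $e^{\lambda t}/C$. Once it is of constant size, a Hermite expansion gives a logistic inequality that drives $Q$ to $Q_*$.

### 4.2 Symmetry Forces Separation

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. If some $h=(O_\theta,O)\in G$ with $O\ne I$ fixes $x_*$, then $\lambda>0$ and $OQ_*=Q_*$.*

No further condition on the step size, batch size or temperature is needed. For example, it suffices that exchanging two first-layer neurons leaves $x_*$ unchanged.

**Proof idea.** Applying $h$ to one run fixes the initial condition $Q=0$, and hence the limit $Q_*$. So $Q_*$ is singular and differs from $P_*$. Strict convexity of the overlap map then makes $P_*$ unstable.

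### 4.3 A Critical Temperature

Let $s=\tilde s\sim N(0,I_r)$, $0<a<1$ and $1\le r<d=k$. Take
$$z=U^\top s+W^\top n,\qquad \theta=U,\qquad R=\frac{\|w\|^4}{2\tau},\qquad G=O(d).$$
Since $\|w\|^2=\mathbb E|z|^2$, the penalty takes the place of output normalization. For independent standard Gaussian vectors $\zeta_j$, define
$$\Psi(\Sigma)=\mathbb E\log\sum_{j=2}^Be^{\zeta_1^\top\Sigma\zeta_j},\qquad \psi(b)=\frac1r\frac{d}{db}\Psi(bI_r).$$
The function $\psi$ increases strictly from $\psi(0)=0$. Suppose $\psi(b_*)=1-a$ for some $b_*$, which holds for instance when $a$ is close to one. Put
$$\tau_c=\frac{a}{r\,b_*}.$$

**Theorem 3.** *Let $U_0$ have rank $r$, let $P_0\succ0$, and let $\tau\ne\tau_c$. For all sufficiently small $\eta$, Assumption 1 holds, and:*

*(i) If $\tau>\tau_c$, then $\lambda<0$.*

*(ii) If $\tau<\tau_c$, then Assumption 2 holds and $\lambda>0$. Let $\cos_*$ be the cosine between the two weight vectors at $(x_*,x_*,Q_*)$, after the best output rotation. Then*
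$$\lim_{d\to\infty}\lim_{\eta\to0}\cos_*=\frac{\tau}{\tau_c},\qquad \lim_{d\to\infty}\lim_{\eta\to0}\mathrm{CKA}_*=1 .$$

Together, Thms. 1 and 3 give, for every $\epsilon>0$, an instance in which the weights have cosine at most $\epsilon$ from time $O(\log C)$ onward, while $\mathrm{CKA}_t\ge1-\epsilon$ at every step. This is the combination observed in [2].

**Proof idea.** Above $\tau_c$ the population optimum uses only semantic features, and the nuisance weights contract. Below $\tau_c$ the repulsion between negatives fills the other $d-r$ output directions with nuisance features. Orthogonal maps of those directions fix $x_*$, so Thm. 2 applies. These directions can carry most of the trace of $\mathrm{Cov}\,z$, which governs the weight cosine, and almost none of its Frobenius norm, which governs CKA.

## 5 Conclusions, Limitations and Future Work

**Conclusions.** In this model, CL and NSCL agree for two different reasons. Early agreement comes from the shared initialization, and in the unstable phase it lasts a time $\lambda^{-1}\log C$. Later agreement comes from the common equilibrium and the shared batches, and it does not decay.

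**Limitations.** The nuisance is isotropic Gaussian, batches are fresh, and the width and batch size are fixed. We need $D\geq C^3$, and the semantic weights start at order one. The class count grows by relabeling a fixed data distribution. For nonlinear networks the results depend on Assumptions 1 and 2, and the case $\lambda=0$ is not treated. Thm. 3 uses inner products with a norm penalty instead of cosine similarity. We report no experiments.

**Future directions.** Natural next steps are anisotropic nuisance, repeated passes over a finite dataset, and estimating $\lambda$ on trained networks.

## References

[1] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. NeurIPS, 2025.

[2] A. Luthra, P. Mishra, T. Galanti. On the alignment between supervised and self-supervised contrastive learning. arXiv:2510.08852, 2025.

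[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[4] D. Saad, S. Solla. Exact solution for on-line learning in multilayer neural networks. Phys. Rev. Lett., 1995.

[5] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030.

[6] L. Meng, C. Wang. Training dynamics of nonlinear contrastive learning model in the high dimensional limit. arXiv:2406.06909.

[7] Z. Wen, Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. ICML, 2021.

[8] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.

[9] L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

[10] D. Kwok, G. S. Altıntaş, C. Raffel, D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. ICML, 2025.

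[11] B. Derrida, Y. Pomeau. Random networks of automata: A simple annealed approximation. Europhys. Lett., 1986.

[12] B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[13] D. Aldous, A. Bandyopadhyay. A survey of max-type recursive distributional equations. Ann. Appl. Probab., 2005.

[14] D. Evans, R. Høegh-Krohn. Spectral properties of positive maps on C\*-algebras. J. London Math. Soc., 1978.

[15] C.-H. Yeh et al. Decoupled contrastive learning. ECCV, 2022.

[16] S. Kornblith et al. Similarity of neural network representations revisited. ICML, 2019.

## A Technical Tools and Proofs

### A.1 Notation and basic Gaussian facts

The constants $K,c>0$ may change from line to line. They never depend on $C$, $D$, $t$ or the labeling. We use three standard facts, conditionally on the semantic variables when needed.

**(F1) Price's formula.** If $\varphi$ has polynomially bounded derivatives of all orders, then $\Sigma\mapsto\mathbb E\varphi(N(0,\Sigma))$ is smooth up to the boundary of the positive semidefinite cone. Its gradient is $\frac12\mathbb E\nabla^2\varphi$. In particular, the derivative of $\mathcal V$ at $P_*$ is $\mathcal L$.

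**(F2) Shared components.** If $P=P'$ and $0\preceq Q\preceq P$, then $u,u'$ are conditionally i.i.d. given a shared summand $v\sim N(0,Q)$. Hence $\mathbb E\varphi(u)\varphi(u')^\top$ is the second moment of $\mathbb E[\varphi(u)\mid v]$. It is positive semidefinite, and nondecreasing in $Q$ by Jensen's inequality.

**(F3) Hermite expansions.** Let two jointly Gaussian standard vectors have cross-covariance $Y$. Hermite components of different degrees in the two vectors are uncorrelated. Components of degree $n$ have correlation at most $\|Y\|^n$ in absolute value. If $Y=bI$, their inner product is multiplied by exactly $b^n$.

Let $V_C$ be the vector field on $X=(x,x',Q)$ given by (1), its NSCL analogue, and
$$\dot Q=-MQ-QM'+\eta\sum_j\mathbb E\,g_jg_j'^\top .$$
Let $V$ be the same field with the CL loss in both runs. Both fields are $G\times G$-equivariant. By (F1) they are smooth on a closed convex set with nonempty interior, with local bounds uniform in $C$.

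Extend (1), and then the $Q$-component of $V$, beyond this set by Whitney's extension theorem. Averaging preserves equivariance and symmetry under exchange of the runs. Derivatives at points of the original domain do not depend on the extension.

Finally, write $g_j'=\hat g_j+\gamma_j$, where $\hat g_j$ is the CL gradient evaluated at the NSCL weights.

### A.2 SGD as a perturbed ODE

Interpolate $X_t$ linearly between steps.

**Lemma 1.** *Fix a bounded set of states.*

*(a) On this set, $|V_C-V|$, $|M'-M(x')|$, $\mathbb E|\gamma_j|^2$ and $\mathbb E|\gamma_j|^{4/3}$ are at most $K/C$.*

*(b) For large $D$, with probability at least $1-D^{-q}$,*
$$X_t=X_0+\int_0^tV_C(X_s)\,ds+N_t,$$
*where $N$ oscillates by at most $D^{-2/5}$ on every unit interval before time $D^q$ and before $X$ leaves the set.*

*Proof.* (a) All the integrands in question vanish unless two labels in the batch agree. For some $n$, they are bounded by a constant times $1+\sum_i|\mathbf s_i|^n+\sum_j(|u_j|^n+|u_j'|^n)$. Each summand is independent of any given event $\{y_i=y_l\}$ with $i\ne l$. Indeed, one of the two labels is uniform and independent of the pair formed by the summand and the other label. Each such event has probability $1/C$.

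(b) The stochastic gradient in $W$ is $\mathcal G=\sum_j\xi_jg_j^\top+2W\nabla_PR$, with mean $WM$. One step changes $Q$ by
$$-\frac\eta D\bigl(\mathcal G^\top W'+W^\top\mathcal G'\bigr)+\frac{\eta^2}{D^2}\,\mathcal G^\top\mathcal G' .$$
The bracket involves the Gaussians only through $u$ and $u'$, so all its moments are bounded. In every $L^n$ we have $\langle\xi_j,\xi_l\rangle/D=\delta_{jl}+O(D^{-1/2})$, and therefore $\mathcal G^\top\mathcal G'/D=\sum_jg_jg_j'^\top+O(D^{-1/2})$. The same computation applies to $P$ and $P'$, and the $\theta$-updates are immediate.

Thus an increment of $X$ has conditional mean $\frac\eta D(V_C+O(D^{-1/2}))$ and all conditional $L^n$ norms $O(1/D)$. By the Burkholder–Davis–Gundy inequality, the stopped martingale part oscillates by $O(D^{-1/2})$ in $L^n$ on a unit interval. Markov's inequality with large $n$ and a union bound finish the proof. ∎

Call a path an *$\varepsilon$-trajectory* of a field $V$ if $N_t=X_t-\int_0^tV(X_s)\,ds$ oscillates by at most $\varepsilon$ on unit intervals. For $D\ge C^3$, Lem. 1 makes $X_t$ a $(K/C)$-trajectory of $V$. It also makes $x_t$ and $x_t'$ such trajectories of (1).

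Let $\Phi(t,s)$ be the propagator of a linear ODE with bounded coefficients. Integration by parts gives $\int_s^{s'}\Phi(t,\cdot)\,dN=\Phi(t,s')\,O(\varepsilon)$ whenever $s\le s'\le\min(s+1,t)$. We may therefore treat $N$ as a forcing term of size $O(\varepsilon)$.

**Lemma 2 (Tracking).** *Let a smooth field be equivariant under a compact orthogonal group $\mathcal H$, and let $X_*$ be stable modulo $\mathcal H$. For small $\varepsilon$, every $\varepsilon$-trajectory satisfies the following.*

*(a) If it starts in a certain fixed neighborhood of $\mathcal HX_*$, then $\operatorname{dist}(X_t,\mathcal HX_*)\le K(e^{-ct}+\varepsilon)$.*

*(b) Let $\bar X_t\to X_*$ be an exact solution with $|X_0-\bar X_0|\le\varepsilon$. Then $\bar X_t$ converges exponentially, and*
$$|X_t-\bar X_t|\le K(1+t)\varepsilon\quad(t\le\varepsilon^{-1/3}),\qquad \operatorname{dist}(X_t,\mathcal H\bar X_t)\le K\varepsilon\quad(t\geq0).$$

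*Proof.* Let $\mathcal A$ be the Jacobian at $X_*$ and $\mathcal T$ the tangent space of the orbit. The orbit consists of equilibria, so $\mathcal T\subseteq\ker\mathcal A$. By stability, $e^{t\mathcal A}$ converges exponentially to a projection onto $\mathcal T$.

By linearization and equivariance, the flow over a long fixed time halves the distance to the orbit, for points near the orbit. Over that time an $\varepsilon$-trajectory deviates from the flow by at most $K\varepsilon$, by Grönwall's inequality. Iterating proves (a).

Taking $\varepsilon=0$ shows that the speed of $\bar X_t$ decays exponentially, and hence so does $|\bar X_t-X_*|$. The Jacobian along $\bar X_t$ is thus an exponentially small perturbation of $\mathcal A$. By Duhamel's formula and Grönwall's inequality, its propagator satisfies
$$\|\Phi(t,s)\|\le K,\qquad \operatorname{dist}(\Phi(t,s)v,\mathcal T)\le Ke^{-c(t-s)}|v| .$$

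The difference $E=X-\bar X$ solves the linearized equation with forcing $O(\varepsilon+|E|^2)$. A continuity argument gives $|E_t|\le K(1+t)\varepsilon$ for $t\le\varepsilon^{-1/3}$, since $|E|^2=O(\varepsilon^{4/3})$ in that range. The second propagator bound then gives $E_t=\Xi X_*+O(\varepsilon)$, where $\Xi$ lies in the Lie algebra and $|\Xi|\le K(1+t)\varepsilon$. Consequently
$$e^{\Xi}\bar X_t=\bar X_t+\Xi X_*+O\bigl(|\Xi|e^{-ct}+|\Xi|^2\bigr)=X_t+O(\varepsilon).$$
For $t\ge\varepsilon^{-1/3}$, use (a). ∎

Applied to $x_t$ and $x_t'$, Lem. 2 keeps both near the $G$-orbit of $\bar x_t$. Since $P$ and $P'$ bound $Q$, a sufficiently large set in Lem. 1 is never left. We work on the event of that lemma from now on.

### A.3 Non-degeneracy of the softmax

**Lemma 3.** *Under Assumption 2, the following hold at $x_*$.*

*(a) For nonzero $e,e'$, some $e^\top J_{jl}e'$ is nonzero with positive probability. An orthogonal matrix commuting almost surely with every $J_{jl}$ is $\pm I$.*

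*(b) For nonzero $e$, with positive probability over the semantic variables, some $e^\top g_j$ is not affine in $(u_1,\dots,u_{2B})$.*

*(c) For $x'$ near $Gx_*$ and $C$ large, $\sum_j\mathbb E|\gamma_j|^2\ge c/C$.*

*Proof.* Let $p_{ij}>0$ be the CL softmax weights, and put $v_{ij}=\nabla_{u_{B+j}}\langle z_i,\tilde z_j\rangle/\tau$ for $i\ne j$. Assumption 2 says that $v_{ij}$ almost surely avoids any fixed hyperplane through the origin.

An almost sure identity between continuous functions holds on the whole support of the batch law. That support is a product, so we may test such identities on batches with repeated samples.

(a) Direct differentiation gives
$$J_{B+2,B+3}=-\frac1B\sum_{i\ne2,3}p_{i2}\,p_{i3}\,v_{i2}v_{i3}^\top .$$
Set all samples other than 2 and 3 equal to sample 1. This matrix becomes a negative multiple of $v_{12}v_{13}^\top$, which proves the first claim. Now also set sample 3 equal to sample 2. A commuting orthogonal $O$ must satisfy $Ov_{12}=\pm v_{12}$ almost surely. One of its two real eigenspaces is therefore all of $\mathbb R^k$.

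(b) The third derivative of $\ell$ along $e$ in $u_{B+2}$, $u_{B+3}$ and $u_{B+4}$ is
$$\frac2B\sum_{i\ne2,3,4}\ \prod_{j=2}^4p_{ij}\,e^\top v_{ij}.$$
Set the samples beyond the fourth equal to sample 1. The result is nonzero for almost every choice of the first four samples.

(c) Deleting samples 1 and 2 from each other's negatives adds $B^{-1}[\log(1-p_{12})+\log(1-p_{21})]$ to the loss. Let $\gamma$ be the gradient of this term in $u_{B+3}$. When samples 1 and 2 coincide, $\gamma$ is a positive multiple of $v_{13}$.

By continuity there is a set $\mathcal U$ of positive probability such that $\mathbb E[\min(1,|\gamma|^2)\mid\mathbf s_1,\mathbf s_2]\ge c$ whenever $\mathbf s_1,\mathbf s_2\in\mathcal U$ and $x'$ is near $x_*$. For every labeling, Cauchy–Schwarz gives
$$\mathbb P(y_1=y_2,\ \mathbf s_1,\mathbf s_2\in\mathcal U)=\sum_{b=1}^C\mathbb P(y=b,\ \mathbf s\in\mathcal U)^2\ge\frac{\mathbb P(\mathcal U)^2}C .$$
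Given samples 1 and 2, a further collision has probability at most $B^2/C$. This proves the bound near $x_*$, and it is $G$-invariant. ∎

### A.4 The overlap flow

**Lemma 4.** *Under Assumption 2, $\lambda$ is a simple eigenvalue of $\mathcal L$, with a unit eigenvector $Z_1\succ0$.*

*Proof.* Let $Z=\sum_\alpha\sigma_\alpha e_\alpha f_\alpha^\top$ be a singular value decomposition of a top eigenvector. Put $Z_L=\sum\sigma_\alpha e_\alpha e_\alpha^\top$ and $Z_R=\sum\sigma_\alpha f_\alpha f_\alpha^\top$. The terms containing $M$ cancel in the identity
$$\frac{\langle Z_L,\mathcal LZ_L\rangle+\langle Z_R,\mathcal LZ_R\rangle}2-\langle Z,\mathcal LZ\rangle=\frac\eta2\sum_{j,l,\alpha,\beta}\sigma_\alpha\sigma_\beta\,\mathbb E\bigl(e_\alpha^\top J_{jl}e_\beta-f_\alpha^\top J_{jl}f_\beta\bigr)^2 .$$
The three matrices have the same Frobenius norm. So $Z_L$ and $Z_R$ are also top eigenvectors, and the right side vanishes.

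If $Z_Re=0$ with $e\neq0$, then $0=e^\top(\mathcal LZ_R)e=\eta\sum\mathbb E|Z_R^{1/2}J_{jl}^\top e|^2$. This contradicts Lem. 3(a), so every $\sigma_\alpha$ is positive. The orthogonal map $f_\alpha\mapsto e_\alpha$ then commutes almost surely with every $J_{jl}$, and so equals $\pm I$.

Every top eigenvector is thus symmetric and definite. The eigenspace has dimension one, since otherwise it would contain a nonzero traceless matrix. ∎

**Lemma 5.** *The solution of (2) from $0$ increases to an equilibrium $Q_*\preceq P_*$. Put $\Lambda=P_*-Q_*$. Under Assumption 2:*

*(a) If $\lambda>0$, then $\Lambda\succ0$. If $\Lambda\ne0$, then $\lambda>0$.*

*(b) Suppose $\lambda>0$, and write a solution of (2) as $Q=Q_*+\Lambda^{1/2}Y\Lambda^{1/2}$. While $b=\|Y\|_{\mathrm{op}}\le1$, its upper right derivative satisfies*
$$\dot b\le-c\,b(1-b).$$
*The condition $Y\succeq0$ is preserved, and all eigenvalues of the Jacobian of $\mathcal V$ at $Q_*$ have negative real part.*

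*Proof.* **Existence.** Let $0\preceq S\preceq P_*$ satisfy $\mathcal V(S)\preceq0$. The choice $S=P_*$ qualifies. Start from $Q^0=0$ and iterate
$$Q^{n+1}(t)=\eta\int_0^te^{-sM}F\bigl(Q^n(t-s)\bigr)e^{-sM}\,ds .$$
By (F2) the iterates are nondecreasing in $n$ and in $t$. They stay below $S$, because
$$\eta\int_0^te^{-sM}F(S)e^{-sM}\,ds\preceq S-e^{-tM}Se^{-tM}\preceq S.$$
Their limit solves (2) and increases to an equilibrium $Q_*\preceq S$.

If $\lambda>0$, we may take $S=P_*-\epsilon Z_1$ for small $\epsilon$, since $\mathcal V(S)=-\epsilon\lambda Z_1+O(\epsilon^2)$. Hence $\Lambda\succ0$.

**Hermite expansion.** Write $u_j=v_j+\Lambda^{1/2}\zeta_j$ and $u_j'=v_j+\Lambda^{1/2}\zeta_j'$. Here $v_j\sim N(0,Q_*)$ is independent of the standard Gaussians $\zeta_j,\zeta_j'$, which have cross-covariance $Y$. Expand $g_j$ in $\zeta$, conditionally on $v$ and the semantic variables. By (F3),
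$$F(Q_*+\Lambda^{1/2}Y\Lambda^{1/2})=F(Q_*)+\sum_{n\ge1}F_n(Y),$$
where $F_n(bI)=b^n\Gamma_n$ with $\Gamma_n\succeq0$, and
$$|e^\top F_n(Y)e'|\le\tfrac12\|Y\|^n_{\mathrm{op}}\bigl(e^\top\Gamma_ne+e'^\top\Gamma_ne'\bigr).\tag{3}$$
Subtracting $\mathcal V(Q_*)=0$ from $\mathcal V(P_*)=0$ gives
$$M\Lambda+\Lambda M=\eta\sum_{n\ge1}\Gamma_n.\tag{4}$$
If $\Lambda\succ0$, then $\sum_{n\ge2}\Gamma_n\succ0$. Otherwise some $e\neq0$ would make every $e^\top g_j$ affine in $u$, contrary to Lem. 3(b).

**The converse in (a).** By (4), $\mathcal V(Q_*+b\Lambda)=\eta\sum_{n\ge2}(b^n-b)\Gamma_n$. Differentiating at $b=1$ from the left gives
$$\mathcal L\Lambda=\eta\sum_{n\ge2}(n-1)\Gamma_n\succeq0 .$$
If $\Lambda\ne0$, pairing with $Z_1$ shows that $\lambda\ge0$. If $\lambda=0$, the same pairing forces the sum to vanish. Then $\Lambda$ is a top eigenvector, so $\Lambda\succ0$ and the sum is positive definite. This is a contradiction.

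**Part (b).** Put $\tilde M=\Lambda^{-1/2}M\Lambda^{1/2}$ and $\tilde\Gamma_n=\Lambda^{-1/2}\Gamma_n\Lambda^{-1/2}$. Then
$$\dot Y=-\tilde MY-Y\tilde M^\top+\eta\sum_{n\ge1}\Lambda^{-1/2}F_n(Y)\Lambda^{-1/2},\qquad \tilde M+\tilde M^\top=\eta\sum_{n\geq1}\tilde\Gamma_n .$$
For any pair $e,e'$ of top unit singular vectors of $Y$, (3) yields
$$e^\top\dot Ye'\le-\frac\eta2\sum_{n\ge2}(b-b^n)\bigl(e^\top\tilde\Gamma_ne+e'^\top\tilde\Gamma_ne'\bigr)\le-c\,b(1-b).$$
This is the claimed inequality. Letting the initial value of $Y$ tend to zero shows that the linearized flow decays exponentially. Finally, $\sum_nF_n(Y)\succeq0$ for $0\preceq Y\preceq I$ by (F2), so the flow preserves $Y\succeq0$. ∎

**Proof of Theorem 2.** The element $(h,1)\in G\times G$ fixes $(x_*,x_*,0)$. It therefore fixes the solution from that point, and so $OQ_*=Q_*$. Since $O\ne I$, the matrix $Q_*$ is singular. As $P_*\succ0$, we get $\Lambda\ne0$, and Lem. 5(a) gives $\lambda>0$. ∎

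### A.5 Proof of Theorem 1

Suppose $Q$ is an equilibrium of (2) whose eigenvalues all have negative real part. Then $(x_*,x_*,Q)$ is stable modulo $G\times G$ for $V$. Indeed, the Jacobian is block triangular, so zero has multiplicity $2\dim Gx_*$. The orbit has at most this dimension because it consists of equilibria. It has at least this dimension because it projects onto $Gx_*\times Gx_*$.

Put $Z=P+P'-2Q$. Its symmetric part is $\Delta=(W-W')^\top(W-W')$, and we call its antisymmetric part $Z^-$. Under $V_C$,
$$\begin{aligned}\dot\Delta={}&-M(P-Q)-(P-Q^\top)M-M'(P'-Q^\top)-(P'-Q)M'\\&+\eta\sum_j\mathbb E(g_j-g_j')(g_j-g_j')^\top .\end{aligned}\tag{5}$$
The mean value theorem and Gaussian moment bounds give
$$\|g_j-\hat g_j\|_{L^4}\le K\bigl(|\theta-\theta'|+|\Delta|^{1/2}\bigr).\tag{6}$$

**Part (i).** The first observation applies to $Q=P_*$. Lem. 2(b), with the exact solution $(\bar x_t,\bar x_t,\bar P_t)$, gives both upper bounds.

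For the lower bound, fix $t\geq K$. Apply to the whole NSCL run the element of $G$ that attains $\mathrm{Gap}_t$. By equivariance, Lem. 1(b) still holds. Let $\mathsf d=|\theta-\theta'|^2+\operatorname{tr}\Delta$.

Both $|x-x'|$ and $|P'-Q^\top|$ are $O(\sqrt{\mathsf d})$. By Lem. 1(a), the $\theta$-equations and the first line of (5) therefore contribute at least $-K\mathsf d-K/C^2$ to the drift of $\mathsf d$. For the second line, use $|g_j-g_j'|^2\ge\frac12|\gamma_j|^2-|g_j-\hat g_j|^2$, together with (6) and Lem. 3(c). The drift on $[t-1,t]$ is then at least $c/C-K\mathsf d$. Since $D^{-2/5}\le C^{-6/5}$, integration gives $\mathrm{Gap}_t\ge c/C$.

**Part (ii).** Put $\rho_t=(1+t)/C$. For $t\le T_C$, Lem. 2(b) gives $|x_t-\bar x_t|+|x_t'-\bar x_t|\le K\rho_t$.

Let $\mathcal L_t$ be the operator $\mathcal L$ evaluated at $\bar x_t$, and let $\Phi(t,s)$ be its propagator. It commutes with transposition. By the Trotter product formula it preserves positive semidefiniteness. Since $\mathcal L_t\to\mathcal L$ exponentially, Lem. 4 and Duhamel's formula give:

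- $\|\Phi(t,s)\|\le Ke^{\lambda(t-s)}$;
- on antisymmetric matrices, $\|\Phi(t,s)\|\le Ke^{\lambda'(t-s)}$ for some $\lambda'\in(0,\lambda)$;
- $e^{-\lambda(t-s)}\Phi(t,s)\to\langle Z_1,\cdot\rangle Z_1$ as $s$ and $t-s$ tend to infinity.

Let $\delta>0$ be small and put $T=\lambda^{-1}\log(\delta C)$. The constants in Steps 1 and 2 do not depend on $\delta$.

*Step 1: upper bound.* Taylor expansion shows that the drift of $Z$ is $\mathcal L_tZ+O(|Z|^2+\rho_t)$. Also $Z_0=0$. Variation of constants and a continuity argument give, for small $\delta$,
$$|Z_t|\le Ke^{\lambda t}/C\qquad(t\le T).\tag{7}$$

By exchange symmetry, the $Z^-$-component of $V$ vanishes when $x=x'$ and $Z^-=0$. The drift of $Z^-$ is therefore $\mathcal L_tZ^-+O(|Z||Z^-|+\rho_t)$. Since $\int_0^T|Z_t|\,dt\le K\delta$, Grönwall's inequality gives
$$|Z_T^-|\le Ke^{\lambda'T}/C=o(1).$$

*Step 2: lower bound.* The first line of (5) equals $-M(\bar x_t)\Delta-\Delta M(\bar x_t)+O(|Z|^2+\rho_t^2)$. In the second line, substitute $g_j'=\hat g_j+\gamma_j$.

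Write $F(x,x',Q)$ for the cross moment of two CL gradients, as in (2). Then
$$\sum_j\mathbb E(g_j-\hat g_j)(g_j-\hat g_j)^\top=F(x,x,P)+F(x',x',P')-F(x,x',Q)-F(x',x,Q^\top).$$
Expand the four terms at $(\bar x_t,\bar x_t,\bar P_t)$. The constant terms and the linear terms in the first two arguments cancel. By (F1), what remains is $\sum_{j,l}\mathbb EJ_{jl}\Delta J_{jl}^\top+O(|Z|^2+\rho_t^2)$.

The mixed terms in $g_j-\hat g_j$ and $\gamma_j$ are bounded by Hölder's inequality, (6) and Lem. 1(a). The drift of $\Delta$ is thus
$$\mathcal L_t\Delta+S_t+O\Bigl(|Z|^2+\rho_t^2+C^{-3/4}\bigl(|Z|^{1/2}+\rho_t\bigr)\Bigr),\qquad S_t=\eta\sum_j\mathbb E\gamma_j\gamma_j^\top\succeq0 .$$

Propagate each term to time $T$. By (7), the error terms contribute $O(\delta^2)+O(C^{-1/4})$. The noise contributes $O(e^{\lambda T}D^{-2/5})=O(C^{-1/5})$.

Every $S_s$ contributes a positive semidefinite matrix. Fix a large constant $s_0$. On $[s_0,s_0+1]$ we have $c/C\le\operatorname{tr}S_s\le K/C$, by Lems. 1(a) and 3(c). The third property of $\Phi$ and $Z_1\succ0$ show that this interval contributes at least $c\delta I$. Fixing $\delta$ small and then taking $C$ large, we obtain
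$$c\delta I\preceq\Delta_T\preceq K\delta I .$$

*Step 3: the plateau.* By Steps 1 and 2, $X_T$ is within $o(1)$ of $(x_*,x_*,P_*-\Delta_T/2)$. In the coordinates of Lem. 5(b), this point has $0\preceq Y\preceq(1-c\delta)I$. Exact solutions from such points keep $Q\succeq Q_*$ and converge to $Q_*$ uniformly.

By Grönwall's inequality, $X_t$ follows such a solution within $o(1)$ on every bounded time window after $T$. The point $(x_*,x_*,Q_*)$ is stable modulo $G\times G$, by Lem. 5(b) and the first observation. So $X_t$ enters the neighborhood in Lem. 2(a) within bounded time. From then on its distance to the orbit is at most $K(e^{-c(t-T)}+1/C)$. As $T_C-T$ is a constant, this and (7) prove the two displayed estimates.

*Step 4: the values of the metrics.* Since $Q_*\succeq0$, we have $\operatorname{tr}(Q_*O^\top)\le\operatorname{tr}Q_*$ for every orthogonal $O$. Hence $\mathrm{Gap}_*=2\operatorname{tr}\Lambda>0$.

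At $(x_*,x_*,Q)$ with $0\preceq Q\preceq P_*$, (F2) gives $\mathrm{Cov}(z,z')=\mathrm{Cov}\,\mathbb E[z\mid s,v]$, which is nondecreasing in $Q$. The Frobenius norm is strictly increasing in the positive semidefinite order, so CKA is nondecreasing in $Q$. Comparison with $Q=0$ gives the lower bound on $\mathrm{CKA}_*$.

Since $\Lambda\succ0$ and $z$ depends on $u$, the covariance of $z$ given $(s,v)$ is not almost surely zero. Hence $\mathrm{CKA}_*<1$.

For $t\le T$, (7) gives $\mathrm{CKA}_t\ge1-K\delta\ge\mathrm{CKA}_*$, provided $\delta$ was chosen small enough. For $t\ge T$, Step 3 and monotonicity give $\mathrm{CKA}_t\ge\mathrm{CKA}_*-o(1)$. ∎

### A.6 Proof of Proposition 1

First take $\eta=0$. The function $L$ is coercive, and $\dot L=-|\nabla_\theta L|^2-\operatorname{tr}(MPM)$. Every limit point of a solution therefore has $\nabla_\theta L=0$ and $MP=0$. These are the critical points of $L$ on the strata $\{\operatorname{rank}P=j\}$.

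Let $L_0$ be $L$ without the linear tilt. For each $j$, consider the map
$$\{(\theta,P,M):\operatorname{rank}P=j,\ MP=0\}\ \to\ \{(b,A)\},\qquad (b,A)=\bigl(-\nabla_\theta L_0,\ M/2-\nabla_PL_0\bigr).$$
Its domain and target have the same dimension. By Sard's theorem almost every $(b,A)$ is a regular value, which means that all critical points on the stratum are nondegenerate. The triples for which $M$ is singular on $\ker P$ form a null set, so their image is null too. Choose $(b,A)$ outside these exceptional sets.

There are now countably many equilibria. Limit sets are connected, so every solution converges. On each stratum, (1) is a Riemannian gradient flow, so the tangential eigenvalues at an equilibrium are real and nonzero. The remaining eigenvalues are $-(m_i+m_l)$, where the $m_i\ne0$ are the eigenvalues of $M$ on $\ker P$.

Each equilibrium is therefore a hyperbolic sink or has a positive eigenvalue. By the center-stable manifold theorem, an equilibrium of the second kind attracts only a null set. So almost every $\bar x_0$ converges to a hyperbolic sink. This persists for small $\eta$, by the implicit function theorem and continuous dependence of solutions. ∎

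### A.7 Proof of Theorem 3

Put $H=U^\top U$, $\Sigma=H+P$ and $\nu=\operatorname{tr}\Sigma$. An anchor and its negatives are independent $N(0,\Sigma)$ vectors. Hence
$$L=\Omega(\Sigma)-\frac{\operatorname{tr}H+a\operatorname{tr}P}\tau,\qquad \Omega(\Sigma)=\Psi(\Sigma/\tau)+\frac{\nu^2}{2\tau}.$$
The second derivative of $\Psi$ in a direction $Z\neq0$ is the expected softmax variance of $\zeta_1^\top Z\zeta_j$, which is positive. Also $\Psi\geq0$ by Jensen's inequality. Thus $L$ is coercive, and $\Omega$ is orthogonally invariant with positive definite Hessian.

It follows that $S=2\nabla\Omega(\Sigma)$ has the same eigenspaces as $\Sigma$, with eigenvalues in the same strict order. Gaussian integration by parts gives, for $b_i\ge0$ and softmax weights $p_j$,
$$\partial_i\Psi(\operatorname{diag}b)=b_i\,\mathbb E\Bigl[\zeta_{1i}^2\Bigl(1-\sum_jp_j^2\Bigr)\Bigr]\in[0,b_i].\tag{8}$$
With $\alpha_1=2/\tau$ and $\alpha_0=2a/\tau$, equation (1) becomes
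$$\dot U=U(\alpha_1-S),\qquad \dot P=(\alpha_0-S)P+P(\alpha_0-S)+\eta\sum_j\mathbb Eg_jg_j^\top .$$
These equations close in $(H,P)$.

**Step 1: the candidate limit.** Minimize the strictly convex function
$$\Omega(\operatorname{diag}b)-\frac1\tau\Bigl(\sum_{i\le r}b_i+a\sum_{i>r}b_i\Bigr)$$
over $b\ge0$. By symmetry and the optimality conditions, the minimizer has $r$ entries $\mu_1$ and $d-r$ entries $\mu_0$, with $\mu_1>\mu_0\ge0$.

By (8), $\mu_0=0$ exactly when the solution of $\nu+\psi(\nu/(r\tau))=1$ satisfies $\nu\ge a$. This is equivalent to $\tau\ge\tau_c$.

Let $\beta$ be the eigenvalue of $S$ on the second block. If $\tau>\tau_c$, then $\mu_0=0$ and $\beta>\alpha_0$. If $\tau<\tau_c$, then $\mu_0>0$ and $\beta=\alpha_0$.

**Step 2: convergence when $\eta=0$.** At a critical point, the ranges of $H$ and $P$ lie in the $\alpha_1$- and $\alpha_0$-eigenspaces of $S$. So $H$ and $P$ are multiples of mutually orthogonal projections. Given their ranks, strict convexity determines the multiples.

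There are thus finitely many critical orbits, and the solution approaches one of them. On it, the eigenvalue of $S$ on $\ker\Sigma$ is smaller than all its other eigenvalues. If $\Sigma=0$, that eigenvalue is zero.

The matrix $U$ keeps rank $r$. If $\Pi$ projects onto its row space, then
$$\frac d{dt}\log\det UU^\top=2\operatorname{tr}\bigl(\Pi(\alpha_1-S)\bigr).$$
If the limiting $H$ had rank less than $r$, the top $r$ eigenvalues of the limiting $S$ would sum to less than $r\alpha_1$. The determinant would then diverge, contradicting boundedness. So the limiting $H$ has rank $r$.

Next write $P=W^\top W$ with $W_0=P_0^{1/2}$ and $\dot W=W(\alpha_0-S)$. Complete the rows of $U_0$ to a basis using $d-r$ rows of $W_0$. At time $t$, the determinant of these rows is a nonzero constant times
$$\exp\int_0^t\bigl(r\alpha_1+(d-r)\alpha_0-\operatorname{tr}S\bigr).$$
By boundedness, the limiting eigenvalues of $S$ on $\ker H$ average at least $\alpha_0$. So either $P$ has rank $d-r$, or $P=0$ and $S\succeq\alpha_0I$. These are the optimality conditions of Step 1.

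The limit orbit is therefore $H=\mu_1\Pi_1$, $P=\mu_0\Pi_0$, where $\Pi_1,\Pi_0$ are complementary projections of ranks $r$ and $d-r$.

**Step 3: stability when $\eta=0$.** Linearize in $(H,P)$, keeping $H$ of rank $r$. The diagonal and off-diagonal blocks decouple. The diagonal blocks satisfy
$$\delta\dot P_{11}=-2(\alpha_1-\alpha_0)\,\delta P_{11},\qquad \delta\dot H_{11}=-2\mu_1\,\delta S_{11},$$
$$\delta\dot P_{00}=-2(\beta-\alpha_0)\,\delta P_{00}-2\mu_0\,\delta S_{00}.$$
The block $\delta P_{11}$ decays. If $\mu_0>0$, the other two are governed by minus a product of two positive definite operators. If $\mu_0=0$, then $\delta P_{00}$ decays, and $\delta H_{11}$ is governed by a negative definite operator. In both cases all eigenvalues are negative.

Off the diagonal, rotation invariance gives $\delta S_{10}=\omega(\delta H_{10}+\delta P_{10})$ with $\omega=(\alpha_1-\beta)/(\mu_1-\mu_0)>0$. Each entry of $(\delta H_{10},\delta P_{10})$ evolves by the matrix
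$$\begin{pmatrix}\alpha_1-\beta-\mu_1\omega&-\mu_1\omega\\-\mu_0\omega&2\alpha_0-\alpha_1-\beta-\mu_0\omega\end{pmatrix}.$$
This matrix annihilates the rotation direction $(\mu_1,-\mu_0)$. Its trace is $-2(\beta-\alpha_0)-(\mu_1+\mu_0)\omega<0$. So the equilibrium is stable modulo $G$.

**Step 4: small $\eta>0$.** The family $H=h_1\Pi_1$, $P=\pi_1\Pi_1+\pi_0\Pi_0$ is invariant by symmetry. Step 3 and the implicit function theorem give an equilibrium in it with $(h_1,\pi_1,\pi_0)=(\mu_1,0,\mu_0)+O(\eta)$.

Its orbit still has dimension $r(d-r)$, and the other eigenvalues remain in the left half-plane. The neighborhood in Lem. 2(a) can be taken uniform in small $\eta$. By Step 2 and continuous dependence, the solution from $\bar x_0$ enters it and converges. In particular $P_*\succeq0$.

Passing from $H$ to $U$ adds the fibers $\{OU:O\in O(r)\}$. At the equilibrium these consist of equilibria and lie in the $G$-orbit. They add equally to the multiplicity of zero and to the dimension of the orbit. Thus Assumption 1 holds.

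**Step 5: the sign of $\lambda$.** If $\tau>\tau_c$, then $M=S-\alpha_0$ is positive definite at $\eta=0$. Hence $\lambda<0$ for small $\eta$.

Let $\tau<\tau_c$, so that $\pi_0>0$. If $\pi_1=0$, the equilibrium equation would force $\Pi_1g_{B+1}=0$ almost surely. However,
$$g_{B+1}=\frac{\sqrt{1-a^2}}{B\tau}\Bigl(-z_1+\sum_{i\ne1}p_{i1}z_i\Bigr).$$
Its first block is nonzero at the support points where $\Pi_1z_1\ne0$ and all other $\Pi_1z_i$ vanish. Hence $P_*\succ0$.

Also $\langle z_1,\partial_e\tilde z_2\rangle=\langle z_1,e\rangle\ne0$ almost surely, so Assumption 2 holds. The reflection $\Pi_1-\Pi_0$ fixes $x_*$. Thm. 2 now gives $\lambda>0$ and $\Pi_0Q_*=0$.

**Step 6: the limits.** Since $0\preceq Q_*\preceq P_*$ and $\Pi_0Q_*=0$, we have $\|Q_*\|_{\mathrm{op}}\le\pi_1=O(\eta)$. At the plateau, $\mathrm{Cov}(z,z')=H+Q_*$. Therefore, as $\eta\to0$,
$$\cos_*\to\frac{r\mu_1}{\nu},\qquad \mathrm{CKA}_*\to\frac{r\mu_1^2}{r\mu_1^2+(d-r)\mu_0^2},\qquad \nu=r\mu_1+(d-r)\mu_0 .$$

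The optimality conditions are $\nu+\partial_1\Psi=1$ and $\nu+\partial_d\Psi=a$, with derivatives taken at $\Sigma/\tau$. They give $\nu\le a$, so $\mu_0\le1/(d-r)$ and $(d-r)\mu_0^2\to0$ as $d\to\infty$. By (8), $\partial_d\Psi\to0$, and so $\nu\to a$.

The contribution of the second block to the logits tends to zero in $L^2$. Hence $\partial_1\Psi-\psi(\mu_1/\tau)\to0$, again by (8). It follows that $\psi(\mu_1/\tau)\to1-a$, that is, $\mu_1\to\tau b_*$. We conclude that $\mathrm{CKA}_*\to1$ and $\cos_*\to r\tau b_*/a=\tau/\tau_c$. ∎
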